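# Private Anytime Selective-Risk Certification from One Crossing Bound: A Short Proof and a Narrower Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective-risk certificate bounds the expected loss of the outputs that a system accepts. Akter, Shihab and Sharma (2026) construct two such certificates from noisy federated histograms, one range-only and one variance-adaptive, each valid over all thresholds and rounds. We give a simpler proof of their main theorem, with all constants unchanged. Both certificates follow from one crossing bound and one union bound. The variance-adaptive case needs no Freedman inequality, no predictable quadratic variation of the records, and no upper confidence bound on acceptance. Instead, the sampling error is controlled by the number of accepted records plus the error itself, and the range-only bound already covers the second term. We use only Ville's inequality and Hoeffding's lemma as external results. The proof also yields a strictly smaller variance-adaptive sampling width.

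## 1 Introduction

A language model that may abstain is useful only if the answers it does give are reliable. When the calibration data are spread across clients and released with privacy noise, a certificate of reliability must account for sampling error, for the noise, and for the gap between calibration and deployment. It must also remain valid when the server recruits clients and stops adaptively.

The Fed-SRC theorem of Akter et al. (2026, Theorem 1) provides this guarantee. Its proof uses two transfer lemmas and four concentration lemmas. The hardest part is the variance-adaptive certificate. There the predictable variance of a martingale is bounded by the expected number of accepted records. A second martingale gives an upper confidence bound for that unknown number. Freedman's inequality is then inverted and stitched over the possible variance scales.

This estimation of the variance is unnecessary. Let $S$ be the sampling error of the target-risk contrast, and let $T$ be the number of records actually accepted. A short calculation with the logarithmic series shows that $S$ satisfies a Gaussian crossing bound with $T+S$ in the role of the variance. The server sees $T$ up to privacy noise, and the range-only certificate bounds $S$. Adding these two bounds gives exactly the statistic on which the variance-adaptive certificate is built.

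**Contributions.** We prove the full theorem by this route. The variance-adaptive case becomes a short continuation of the range-only case, and the inequality that replaces Freedman's is proved in full. We also show that the linear Bernstein term can be deleted from the certificate and that its sampling width can be capped by a range-only width, at no cost in confidence.

## 2 Closest Work

The theorem, the certificates, and the separation of sampling, noise, and transfer errors are due to Akter et al. (2026), whose proof is the only earlier one we know. Our range-only argument is theirs in condensed form. Their variance-adaptive argument relies on Freedman (1975). Crossing bounds from exponential supermartingales, and their stitching over geometric epochs, are standard (Ville, 1939; Howard et al., 2020, 2021).

The inequality we use in place of Freedman's also has close precedent. Fan et al. (2015, Corollary 2.3) bound the probability of a deviation $y$ with observed squared variation at most $v$ by $\exp\{-y^2/(2(v+y))\}$. Lemma 3(c) is a variant of that bound, with $v+y$ treated as a single parameter, and it rests on the same kind of logarithmic estimate. Squares that are not centered at the true mean appear in Howard et al. (2021) and Waudby-Smith and Ramdas (2024). Khosravi and Huo (2026) use the betting factor $1-\kappa D$ on the gated contrast, and Yu and Liu (2026) give a variance-adaptive joint certificate for risk and acceptance. These tools are not ours. Our contribution is to feed the range-only bound into $T+S$ and to show that this recovers the Fed-SRC certificate with its stated constants.

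## 3 Problem Setup

### 3.1 Scores, losses, and the contrast

An example $W$ has a score $s(W)\in[0,1]$ and a loss $\ell(W)\in[0,1]$. Both functions are fixed before calibration, as are the thresholds $0\le\lambda_1<\dots<\lambda_m\le1$ and a target $r_\star\in(0,1)$. Put

$$
A_j=\mathbf 1\{s\ge\lambda_j\},\qquad Z_j=\ell A_j,\qquad D_j=Z_j-r_\star A_j .
$$

Then $D_j\in[-r_\star,1-r_\star]$ and $|D_j|\le A_j$. For a law $Q$, let $a_{Q,j}$, $z_{Q,j}$, and $d_{Q,j}$ be the means of these three functions. When $a_{Q,j}>0$, the selective risk is

$$
\mathcal R_{Q,j}=\frac{z_{Q,j}}{a_{Q,j}}=r_\star+\frac{d_{Q,j}}{a_{Q,j}}. \tag{1}
$$

### 3.2 Calibration and deployment mixtures

Client $k\in[K]$ has calibration law $P_k$ and deployment law $P_k^\star$, with

$$
\operatorname{TV}(P_k^\star,P_k)=\sup_E|P_k^\star(E)-P_k(E)|\le\gamma_k .
$$

The deployment mixture is $Q^\star=\sum_k w_kP_k^\star$ for a probability vector $w$. Record $W_i$ comes from client $C_i$. Round $t$ covers the first $N_t$ records, of which a fraction $\bar w_{k,t}$ come from client $k$. Only rounds with $N_t\ge1$ are monitored. The transfer term is

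$$
\eta_t=\sum_k w_k\gamma_k+\frac12\sum_k|w_k-\bar w_{k,t}|.
$$

## 4 The Fed-SRC Certificates

### 4.1 The noisy release

The thresholds cut $[0,1]$ into bins $[0,\lambda_1),[\lambda_1,\lambda_2),\dots,[\lambda_m,1]$, numbered $0,\dots,m$. A message reports the count and total loss of one batch in each bin, with a noise vector added to these $2(m+1)$ coordinates.

Number the messages in order of release, and let $\xi_h$ be the noise in message $h$. Through round $t$ the server has received $B_t$ messages, whose batches partition the first $N_t$ records. Summing their count and loss coordinates over bins $j,\dots,m$ gives $\widetilde A_{j,t}$ and $\widetilde Z_{j,t}$.

**Assumption 1 (Predictable stream).** Conditionally on the history before $W_i$, the client $C_i$ is determined and $W_i\sim P_{C_i}$. Conditionally on the history before $\xi_h$, the scale $\sigma_h\ge0$ is determined and $\xi_h\sim\mathcal N(0,\sigma_h^2I)$.

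This is the part of the stream assumption of Akter et al. that we need. It allows predictable recruitment, batch sizes, dropout, and stopping. If the stream ends, all processes below are held constant from then on. Define

$$
\widetilde D_{j,t}=\widetilde Z_{j,t}-r_\star\widetilde A_{j,t},\qquad
V^A_{j,t}=(m-j+1)\sum_{h\le B_t}\sigma_h^2,\qquad
V^D_{j,t}=(1+r_\star^2)V^A_{j,t}.
$$

### 4.2 Range-only and variance-adaptive bounds

Fix $\alpha_{\rm s},\alpha_{\rm n}\in(0,1)$ and $v_0>0$. For integers $r\ge0$ and $c\in\{2,3\}$, let

$$
\pi_r=\frac{6}{\pi^2(r+1)^2},\qquad
x_{c,r}=\log\frac{cm}{\alpha_{\rm s}\pi_r},\qquad
y_{c,r}=\log\frac{cm}{\alpha_{\rm n}\pi_r}.
$$

The weights $\pi_r$ sum to one. Write $R(q)=\lceil\log_2\max\{q,1\}\rceil$, so that $q\le2^{R(q)}$. The widths are

$$
\begin{aligned}
H_c(n)&=\sqrt{2^{R(n)-1}\,x_{c,R(n)}},\\
G_c(v)&=\sqrt{v_0\,2^{R(v/v_0)+1}\,y_{c,R(v/v_0)}}\quad(v>0),\qquad G_c(0)=0,\\
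F_3(q)&=\max_{0\le r\le R(q)}\Bigl\{\sqrt{2^{r+1}x_{3,r}}+\tfrac23x_{3,r}\Bigr\}.
\end{aligned}
$$

The variance-adaptive construction evaluates $F_3$ at

$$
\overline q_{j,t}=\min\Bigl\{N_t,\ \max\bigl\{0,\ \widetilde A_{j,t}+H_3(N_t)+G_3(V^A_{j,t})\bigr\}\Bigr\}. \tag{2}
$$

In the range-only mode $M={\rm H}$, take $c=2$ and $\Delta_{j,t}=H_2(N_t)$. In the variance-adaptive mode $M={\rm VA}$, take $c=3$ and $\Delta_{j,t}=F_3(\overline q_{j,t})$. The certificates are

$$
\overline d^M_{j,t}=\min\Bigl\{1-r_\star,\ \frac{\widetilde D_{j,t}+\Delta_{j,t}+G_c(V^D_{j,t})}{N_t}+\eta_t\Bigr\}, \tag{3}
$$

$$
\underline a^M_{j,t}=\max\Bigl\{0,\ \frac{\widetilde A_{j,t}-H_c(N_t)-G_c(V^A_{j,t})}{N_t}-\eta_t\Bigr\}. \tag{4}
$$

**Theorem 1 (Target-risk certificate; Akter et al., 2026).** *Let Assumption 1 hold, and fix $M\in\{{\rm H},{\rm VA}\}$. There is an event of probability at least $1-\alpha_{\rm s}-\alpha_{\rm n}$ on which*

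$$
d_{Q^\star,j}\le\overline d^M_{j,t}\qquad\text{and}\qquad a_{Q^\star,j}\ge\underline a^M_{j,t} \tag{5}
$$

*for all thresholds $j$ and all monitored rounds $t$. On this event, any data-dependent pair $(\widehat j,\widehat t)$ with $\overline d^M_{\widehat j,\widehat t}\le0$ and $\underline a^M_{\widehat j,\widehat t}\ge a_{\min}>0$ satisfies $\mathcal R_{Q^\star,\widehat j}\le r_\star$ and $a_{Q^\star,\widehat j}\ge a_{\min}$.*

## 5 Guarantees

Fix a threshold and drop the index $j$. Throughout, $f$ is one of $D$, $A$, $-A$, and $Z$. Each takes values in an interval of length one and is by definition a combination $f=\beta Z+\beta'A$. Set

$$
\widetilde f_t=\beta\widetilde Z_t+\beta'\widetilde A_t,\qquad V^f_t=(\beta^2+\beta'^2)V^A_t .
$$

The sampling error, noise error, and accepted count are

$$
S_n(f)=\sum_{i\le n}\bigl(\mathbb E_{P_{C_i}}f-f(W_i)\bigr),\qquad
\Xi_t(f)=\sum_{i\le N_t}f(W_i)-\widetilde f_t,\qquad
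T_n=\sum_{i\le n}A(W_i).
$$

The first lemma is deterministic. The second contains all the concentration that we need.

**Lemma 2 (Error decomposition).** *At every monitored round,*

$$
\mathbb E_{Q^\star}f\le\frac{\widetilde f_t+S_{N_t}(f)+\Xi_t(f)}{N_t}+\eta_t .
$$

**Lemma 3 (Crossing bound).** *Let Assumption 1 hold, and let $(X,U)$ be one of the pairs of processes*

$$
\text{(a) }\bigl(S_n(f),\ n/4\bigr),\qquad
\text{(b) }\bigl(\Xi_t(f),\ V^f_t\bigr),\qquad
\text{(c) }\bigl(S_n(D),\ T_n+S_n(D)\bigr).
$$

*For any constants $u,x>0$,*

$$
\mathbb P\bigl[\text{at some time, } U\le u\text{ and }X\ge\sqrt{2ux}\,\bigr]\le e^{-x}.
$$

Appendix A proves the lemmas. Appendix B deduces Theorem 1 and, on the same event, the following improvement.

**Corollary 4 (Narrower width).** *In mode VA, Theorem 1 remains true when $F_3(\overline q_{j,t})$ is replaced by the strictly smaller width*

$$
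\Delta_{j,t}=\min\bigl\{H_3(N_t),\ 2H_3(\overline q_{j,t})\bigr\}.
$$

## 6 Discussion and Conclusion

The two proofs read the term $H_3(N_t)$ in Equation (2) differently. In the original proof, it converts an observed accepted count into a bound on its expectation, which in turn bounds a predictable variance. Here it bounds the contrast error itself, a fact already established for the range-only certificate. The number of one-sided events is the same, but the variance calculation, its confidence bound, and the appeal to Freedman's theorem all disappear.

Reusing the range-only event also explains Corollary 4. Both sampling widths are valid on one event, so the server may take the smaller after seeing the data. Compared with mode H, the only cost is the replacement of $2m$ by $3m$ inside the logarithms, which mode VA already pays.

## Limitations

We reprove statistical validity. The transcript privacy guarantee (Akter et al., 2026, Theorem 3) is a separate result, which we neither use nor reprove. As in the original theorem, scheduling must be predictable and the radii $\gamma_k$ must be valid. The supermartingale in Lemma 3(c) is formed from clean records and serves only in the analysis, so it does not justify betting directly on noisy releases. We have not measured the practical gain from Corollary 4.

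## Ethical Considerations

The guarantee concerns an average declared loss under a declared population. It should not be presented as assurance that any particular accepted answer is correct.

## A Proofs

We use two classical facts.

- **Ville's inequality** (Ville, 1939). If $e^{L_n}$ is a supermartingale and $L_0=0$, then $\mathbb P[\exists n:L_n\ge x]\le e^{-x}$.
- **Hoeffding's lemma** (Hoeffding, 1963). If $Y$ has mean zero and lies in an interval of length one, then $\mathbb Ee^{\theta Y}\le e^{\theta^2/8}$ for all real $\theta$.

### A.1 Proof of Lemma 2

By definition, the fraction in the lemma equals $\sum_k\bar w_{k,t}\mathbb E_{P_k}f$. Subtract a constant from $f$ to obtain $g$ with $|g|\le\frac12$. Then

$$
\mathbb E_{Q^\star}f-\sum_k\bar w_{k,t}\mathbb E_{P_k}f
=\sum_kw_k\bigl(\mathbb E_{P_k^\star}g-\mathbb E_{P_k}g\bigr)+\sum_k(w_k-\bar w_{k,t})\,\mathbb E_{P_k}g .
$$

The right side is at most $\eta_t$, because $|\mathbb E_{P_k}g|\le\frac12$ and

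$$
\mathbb E_{P_k^\star}g-\mathbb E_{P_k}g=\int_{-1/2}^{1/2}\bigl[P_k^\star(g>y)-P_k(g>y)\bigr]\,dy\le\gamma_k. \qquad\square
$$

### A.2 Proof of Lemma 3

Put $\theta=\sqrt{2x/u}$. Then $x=\theta^2u/2$, and a crossing means that $U\le u$ and $X\ge\theta u$. By Ville's inequality, it suffices to find a supermartingale $e^L$ with $L_0=0$ such that $L\ge x$ at every crossing.

**Pairs (a) and (b).** Take $L=\theta X-\theta^2U/2$, which is at least $\theta^2u/2$ at a crossing. For (a), $e^L$ is a supermartingale by Hoeffding's lemma under $P_{C_i}$.

For (b), update the processes after each message, so that round $t$ corresponds to step $B_t$. Message $h$ adds $(\beta^2+\beta'^2)(m-j+1)\sigma_h^2$ to $U$. It adds to $X$ a conditionally centered Gaussian with exactly this variance. Hence $e^L$ is a martingale.

**Pair (c).** Put $\kappa=\theta/(1+\theta)\in(0,1)$, so that $\kappa/(1-\kappa)=\theta$, and take

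$$
L_n=\kappa\Bigl(S_n(D)-\frac\theta2T_n\Bigr).
$$

Since $|D|\le A\in\{0,1\}$, the logarithmic series gives

$$
-\log(1-\kappa D)\le\kappa D+\frac A2\sum_{p\ge2}\kappa^p=\kappa\Bigl(D+\frac\theta2A\Bigr).
$$

Writing $\mu=\mathbb E_{P_{C_n}}D$, we obtain $e^{L_n-L_{n-1}}\le e^{\kappa\mu}\bigl(1-\kappa D(W_n)\bigr)$. The right side has conditional mean $e^{\kappa\mu}(1-\kappa\mu)\le1$, so $e^L$ is a supermartingale.

At a crossing, $S_n(D)\ge\theta u$ and $T_n\le u-S_n(D)\le(1-\theta)u$. Therefore

$$
L_n\ge\kappa\theta u\Bigl(1-\frac{1-\theta}{2}\Bigr)=\frac{\kappa(1+\theta)\,\theta u}{2}=\frac{\theta^2u}{2}=x. \qquad\square
$$

## B Proof of the Target-Risk Certificates

We prove Theorem 1 and Corollary 4 together.

**The event.** For every threshold and every integer $r\ge0$, apply Lemma 3 to both entries in each of the first $c$ rows below.

| Row | Sampling, with $x=x_{c,r}$ | Noise, with $x=y_{c,r}$ and $u=v_02^r$ |
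|---|---|---|
| 1 | pair (a), $f=D$, $u=2^r/4$ | pair (b), $f=D$ |
| 2 | pair (a), $f=-A$, $u=2^r/4$ | pair (b), $f=-A$ |
| 3 | pair (c), $u=2^r$ | pair (b), $f=A$ |

The probability that any of these crossings occurs is at most

$$
cm\sum_{r\ge0}\frac{(\alpha_{\rm s}+\alpha_{\rm n})\pi_r}{cm}=\alpha_{\rm s}+\alpha_{\rm n}.
$$

Work on the event that none occurs. Since it covers every $r$, we may now choose $r$ from the data. Fix a threshold and a round $t$, and write $N=N_t$.

Take $r=R(N)$ in the first two sampling entries and $r=R(V_t^f/v_0)$ in each of the $c$ noise entries. This gives

$$
S_N(D)\le H_c(N),\qquad S_N(-A)\le H_c(N),\qquad \Xi_t(f)\le G_c(V^f_t). \tag{6}
$$

If $V_t^f=0$, the last bound holds because no noise has been added.

**Acceptance and the range-only contrast.** Insert (6) into Lemma 2. The choice $f=-A$ proves the acceptance bound in (5) for both modes. The choice $f=D$ proves the contrast bound for mode H. The clipping in (3) and (4) preserves the bounds, since $d_{Q^\star}\le1-r_\star$ and $a_{Q^\star}\ge0$.

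**The variance-adaptive contrast.** Let $c=3$ and $r=R(\overline q_t)$. By (6),

$$
T_N+S_N(D)=\widetilde A_t+\Xi_t(A)+S_N(D)\le\widetilde A_t+G_3(V^A_t)+H_3(N).
$$

Comparison with (2) shows that

$$
\min\{N,\ T_N+S_N(D)\}\le\overline q_t\le2^r .
$$

If $N\le2^r$, the sampling entry of row 1 gives $S_N(D)\le\sqrt{2^{r-1}x_{3,r}}$. Otherwise $T_N+S_N(D)\le2^r$, and the sampling entry of row 3 applies. In both cases,

$$
S_N(D)\le\sqrt{2^{r+1}x_{3,r}}=2H_3(\overline q_t)<F_3(\overline q_t).
$$

Lemma 2 with $f=D$ now proves the contrast bound for mode VA. Since (6) also gives $S_N(D)\le H_3(N)$, the same lemma proves it with the width in Corollary 4.

**Selection.** The bounds hold for all $(j,t)$ on one event, so they hold at $(\widehat j,\widehat t)$. The selection conditions then give $d_{Q^\star,\widehat j}\le0$ and $a_{Q^\star,\widehat j}\ge a_{\min}>0$. Equation (1) yields $\mathcal R_{Q^\star,\widehat j}\le r_\star$. $\square$

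## C The Ratio Certificate

The baseline ratio certificate (Akter et al., 2026, Theorem 7) follows from the same lemmas. With $[\cdot]_{[0,1]}$ denoting clipping to $[0,1]$, it uses

$$
U^Z_{j,t}=\Bigl[\frac{\widetilde Z_{j,t}+H_2(N_t)+G_2(V^A_{j,t})}{N_t}\Bigr]_{[0,1]},\qquad
L^A_{j,t}=\Bigl[\frac{\widetilde A_{j,t}-H_2(N_t)-G_2(V^A_{j,t})}{N_t}\Bigr]_{[0,1]}.
$$

In Appendix B, take $c=2$ and replace $D$ by $Z$ in row 1. Both deployment means lie in $[0,1]$, so Lemma 2 gives

$$
z_{Q^\star,j}\le U^Z_{j,t}+\eta_t,\qquad a_{Q^\star,j}\ge L^A_{j,t}-\eta_t
$$

for all $(j,t)$, with probability at least $1-\alpha_{\rm s}-\alpha_{\rm n}$. The selective risk is at most one whenever it is defined. When $L^A_{j,t}>\eta_t$, division therefore gives

$$
\mathcal R_{Q^\star,j}\le\min\Bigl\{1,\ \frac{U^Z_{j,t}+\eta_t}{L^A_{j,t}-\eta_t}\Bigr\}.
$$

This is the ratio certificate, which returns the trivial bound one in the remaining case. $\square$
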